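\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\wal}{\operatorname{wal}}

\begin{document}

\title{Optimal Point Sets for Least Squares Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joshi, Brown and Joe estimate a posterior marginal by evaluating the joint density at $N$ points and regressing the values on a polynomial in one coordinate. We ask which point set is best for this estimator, and give three results for densities of mixed smoothness $\alpha$. First, no choice of points, weights and degree gives a worst case $L_1$ or $L_2$ error of smaller order than $N^{-\alpha(2\alpha+1)/(4\alpha+1)}$. Second, this order is attained in every dimension, with no logarithmic factor, by placing a differently scrambled net above each Chebyshev node. For $\alpha=1$ the optimal order is therefore $N^{-3/5}$, whereas no lattice or product set does better than $N^{-1/2}$. Third, we find the optimal exponent in every $L_q$ norm, and show that the gain over product sets disappears in the uniform norm.
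\end{abstract}

\section{Introduction}

Grid based Bayesian methods, see, for example, Rue et al.\ (2009), evaluate the posterior of the hyper parameters on a fixed set of points. Joshi, Brown and Joe (2016) proposed replacing the grid by a lattice, and estimating each marginal by a least squares polynomial fitted to the function values against one coordinate. The fit is one dimensional whatever the dimension of the posterior. The method was developed further by Joshi et al.\ (2019) and Brown et al.\ (2019). Its analysis concerns convergence as the number of points and the degree both grow, and Joshi et al.\ (2019) note that it does not say how large either should be.

Low discrepancy points are designed for computing one integral, so it is not obvious that they are the right points for this regression. In this paper we ask: \emph{what is the smallest error that the least squares marginal can have with $N$ evaluations, and which points attain it?}

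For mixed smoothness $\alpha$ and error measured in $L_1$ or $L_2$, we show that the number of evaluations needed for worst case error $\varepsilon$ has the exact order
\[
\varepsilon^{-1/\alpha}\times\varepsilon^{-1/(\alpha+1/2)}.
\]
The first factor is the cost of approximating a function of one variable. The second is the cost of \emph{randomised} integration, although the points are fixed and the density may be chosen after seeing them. The reason is that a density can be unfavourable for the integration rule used at one node, but not for many different rules at once. The lower bound covers arbitrary points, weights and degrees. It comes from counting the real zeros of the fitted polynomial.

The rest of this section reviews earlier work and fixes notation. Section 2 shows the limits of grids and lattices and describes the new point sets. Section 3 proves the bounds and ends with the main result, Theorem \ref{main}. Section 4 gives examples and Section 5 a discussion. Estimates for a single net are proved in the Appendix.

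\subsection{Earlier work}

Computing a marginal is an instance of parametric integration, whose complexity without restrictions on the algorithm was studied by Heinrich and Sindambiwe (1999). For mixed smoothness, sparse grids recover the whole density in $L_2$ at the rate $N^{-\alpha}$ up to logarithms (D\~ung et al.\ 2018), using a multivariate fit. Byrenheid et al.\ (2017) showed that recovery of the whole function from a lattice is limited to $N^{-\alpha/2}$, and their argument also applies to marginals. Gilbert et al.\ (2023) interpolate lattice rule estimates at Chebyshev nodes and bound the mean square error for a given density. We know of no earlier result that optimises the least squares marginal over point sets.

Our point sets are built from the scrambled nets of Owen (1995), interlaced as in Dick (2011). Obtaining a worst case bound from the norm of a random matrix follows the approach of Krieg and Ullrich (2021).

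\subsection{Notation}

Let $s\ge2$ and $d=s-1$. After a linear change of variables the parameter space is $\Theta=[-1,1]\times[0,1]^d$, with points $\theta=(x,y)$. We write $f$ for the unnormalised posterior and
\[
\bar f(x)=\int_{[0,1]^d}f(x,y)\,dy
\]
for its marginal. Fix an integer $\alpha\ge1$ and exponents $2\le p\le\infty$ and $1\le q\le\infty$. Put
\[
\|f\|_{\alpha,p}^2=\sum_{\nu\in\{0,\dots,\alpha\}^s}\|\partial^\nu f\|_{L_p(\Theta)}^2,
\qquad
a=\alpha-\max\Big\{\frac1p-\frac1q,\,0\Big\}.
\]
No periodicity is assumed. The corresponding Hilbert space on $[0,1]^d$, with $p=2$, is denoted by $H$. The positive constants $c,C$ depend only on $s,\alpha,p,q$ and may change from line to line.

A \emph{design} $\mathcal D$ consists of points $\theta_i=(x_i,y^{(i)})\in\Theta$, weights $w_i>0$ and an integer $n\ge1$, such that the $x_i$ take at least $n$ distinct values. The least squares marginal $Af$ is the polynomial $r$ of degree less than $n$ that minimises
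\[
\sum_i w_i\big(f(\theta_i)-r(x_i)\big)^2.
\]
We study
\[
e(\mathcal D)=\sup_{\|f\|_{\alpha,p}\le1}\|\bar f-Af\|_{L_q[-1,1]},
\qquad e_N=\inf_{\mathcal D}e(\mathcal D),
\]
where the infimum is over all designs with at most $N$ points. The operator $A$ is linear and reproduces constants. Hence restricting attention to positive $f$ changes these quantities only by a constant factor.

\section{Least squares marginals from fixed point sets}

\subsection{Grids and lattices}

A grid is a product set $X\times Y$ with $X\subset[-1,1]$ and $Y\subset[0,1]^d$. So is any point set which uses the same integration rule at every node.

\begin{thm}\label{lattice}
Suppose that $N$ points form a product set, or form a shifted integration lattice in the coordinates $x'=(x+1)/2$ and $y$. Then every estimator of $\bar f$ based on the values at these points has worst case error at least $cN^{-\alpha/2}$.
\end{thm}

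\begin{proof}
It suffices to find $f$ which vanishes at the points and has $\|f\|_{\alpha,\infty}\le CN^{\alpha/2}$ and $\|\bar f\|_1\ge c$, since $f$ and $-f$ give the same data.

In a product set, one of the coordinates $x,y_1$ takes at most $\sqrt N$ values. Divide its range into $\lceil2\sqrt N\rceil$ equal intervals. At least half have no such value in their interior. Put a smooth nonnegative bump of height one on each of these.

For a lattice we follow Byrenheid et al.\ (2017). The dual lattice has index $N$ in $\mathbb Z^s$. By the pigeonhole principle it contains a vector $(h,k,0,\dots,0)\ne0$ with $|h|,|k|\le\sqrt N$. Thus $hx'+ky_1$ equals a constant $b$ modulo one at all the points. Take $f=\cos(2\pi hx')-\cos(2\pi(ky_1-b))$.
\end{proof}

\subsection{Using a different net at each node}\label{algo}

A $(t,\mu,D)$-net in base $2$ is a set of $m=2^\mu$ points in $[0,1)^D$ with exactly $2^t$ points in every dyadic box of volume $2^{t-\mu}$. Sobol' sequences provide such nets for all $\mu\ge t$, with $t$ depending only on $D$ (Dick and Pillichshammer 2010). Fix one with $\mu>t$, where
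\[
\beta=\alpha+1,\qquad D=\beta d.
\]

To \emph{scramble} the net, attach an independent fair sign $\sigma_I$ to every finite binary word $I$, separately in each coordinate. The digits of each coordinate of each point are processed in order. When the digits already output form the word $I$, the next digit is flipped if $\sigma_I=-1$. This has the same law as Owen's scrambling and preserves the net property.

To \emph{interlace}, split the $D$ coordinates into $d$ groups of size $\beta$. Digit $(i-1)\beta+k$ of $y_j$ is then digit $i$ of the $k$th coordinate in group $j$.

\medskip
\noindent\underline{\textbf{Algorithm: a different net at each node}}
\begin{enumerate}
\item Take the Chebyshev nodes $x_l=\cos\frac{(2l-1)\pi}{2n}$, $l=1,\dots,n$.
\item For each $l$, scramble the net independently and interlace it, giving $m$ points $Y_l\subset[0,1]^d$.
\item Evaluate $f$ on $\bigcup_l\{x_l\}\times Y_l$.
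\item Fit a polynomial in $x$ of degree less than $n$ by ordinary least squares.
\end{enumerate}

Let $Q_lu$ be the mean of $u$ over $Y_l$. There are only $n$ distinct abscissae, so $Af$ interpolates the means $Q_lf(x_l,\cdot)$, as observed by Joshi et al.\ (2016). The points are drawn once and then serve for all $f$.

\section{Convergence theorems}

We begin with the lower bound. The first step adapts the classical argument which locates the zeros of orthogonal polynomials.

\begin{thm}\label{zeros}
For any design, if $f$ vanishes at all but at most $k$ of the points, then $Af$ has at least $n-2k$ distinct zeros in $[-1,1]$.
\end{thm}

\begin{proof}
Suppose that $r=Af$ has fewer. Let $\omega$ be the monic polynomial with simple zeros at the abscissae of the exceptional points. Let $v$ be the monic polynomial with simple zeros at the sign changes of $r$ in $(-1,1)$. Then $\deg(\omega^2v)<n$, so the normal equations give
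\[
\sum_iw_i\,r(x_i)v(x_i)\omega(x_i)^2=\sum_iw_i\,f(\theta_i)v(x_i)\omega(x_i)^2=0.
\]
Since $rv$ does not change sign on $[-1,1]$, each term on the left is zero. Every zero of $v$ is a zero of $r$, so $r(x_i)=0$ whenever $\omega(x_i)\ne0$. This gives at least $n-k$ distinct zeros, a contradiction.
\end{proof}

Next we show that a polynomial with so many real zeros cannot be close to $1$, however the zeros are clustered. Let $K=[-\frac{63}{64},\frac{63}{64}]$ and $K'=[-\frac{31}{32},\frac{31}{32}]$. We use the interior Bernstein and Nikolskii inequalities (see, for example, DeVore and Lorentz (1993)): for $\deg g<n$,
\begin{equation}\label{bern}
\int_{K'}|g'|\le Cn\int_K|g|,\qquad
\max_K\big(|g|+n^{-1}|g'|\big)\le Cn^{1/q}\|g\|_{L_q[-1,1]}.
\end{equation}
We also use two facts about the Hilbert transform (Loomis 1946). Boole's identity says that for real $z_1,\dots,z_Z$ and $\lambda>0$, the set where $|\sum_j(x-z_j)^{-1}|>\lambda$ has measure $2Z/\lambda$. Kolmogorov's inequality says that for a finite positive measure $\rho$, the set where $|\mathrm{p.v.}\int(x-z)^{-1}d\rho(z)|>\lambda$ has measure at most $C_0\rho(\mathbb R)/\lambda$, with $C_0$ absolute.

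\begin{thm}\label{far}
There are absolute constants $\eta\in(0,1/2]$ and $c>0$ with the following property. If a real polynomial $r$ of degree less than $n$ has at least $(1-\eta)n$ distinct zeros in $[-1,1]$, then $\int_K|r-1|\ge c$.
\end{thm}

\begin{proof}
We may assume $r\ne0$. Write $r=vu$, where $v=\prod_{j=1}^Z(x-z_j)$, $z_j\in[-1,1]$, $Z\ge(1-\eta)n\ge n/2$ and $\deg u\le\eta n$.

By Boole's identity, the set $F=\{x\in\mathbb R:|v'/v|>3Z\}$ has measure $2/3$. Let $Z_+$ of the $z_j$ be positive. For $x>1$,
\[
0<\frac{v'(x)}{v(x)}\le Z+\frac{Z_+}{x-1},
\]
so $F\cap(1,\infty)$ has measure at most $Z_+/(2Z)$. Likewise $F\cap(-\infty,-1)$ has measure at most $(Z-Z_+)/(2Z)$. Hence $F\cap[-1,1]$ has measure at least $1/6$.

On the real line $u'/u=\sum_\zeta\operatorname{Re}(x-\zeta)^{-1}$, summed over the zeros of $u$. Each term is the transform of a probability measure, namely a point mass if $\zeta$ is real and a Cauchy distribution otherwise. So the set where $|u'/u|>Z$ has measure at most $2C_0\eta$. Choose $\eta$ to make this at most $1/24$.

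It follows that $|r'|\ge2Z|r|\ge n|r|$ on a set $F'\subset K'$ of measure at least $\frac16-\frac1{24}-\frac1{16}=\frac1{16}$. Applying (\ref{bern}) to $r-1$ gives
\[
\frac1{16}\le\int_{F'}\big(|r-1|+|r|\big)\le\int_{K'}\Big(|r-1|+\frac{|r'|}{n}\Big)\le C\int_K|r-1|.\qedhere
\]
\end{proof}

\begin{thm}\label{lower}
Every design with at most $N$ points satisfies, with $m=N/n$,
\[
e(\mathcal D)\ge c\big(n^{-a}+m^{-\alpha-1/2}+m^{-\alpha}n^{-1/q}\big).
\]
\end{thm}

\begin{proof}
Fix a smooth function $\varphi$ with compact support in $(0,1)$ and integral one. Let $J=\lceil4m/\eta\rceil$, which is of order $m$ because $m\ge1$. Put
\[
g_j(\theta)=J\varphi(Jy_1-j),\qquad u_j=Ag_j-1,\qquad j=0,\dots,J-1.
\]
Each $g_j$ has marginal $1$, and their supports are disjoint. At least half of the supports contain at most $2N/J\le\eta n/2$ points of the design. By Theorems \ref{zeros} and \ref{far},
\begin{equation}\label{sum}
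\sum_j\int_K|u_j|\ge cJ.
\end{equation}
For any signs $\epsilon_j$ we have $\|\sum_j\epsilon_jg_j\|_{\alpha,p}\le CJ^{\alpha+1}$, and therefore
\begin{equation}\label{signs}
e(\mathcal D)\ge cJ^{-\alpha-1}\Big\|\sum_j\epsilon_ju_j\Big\|_q.
\end{equation}
For random signs, the Khintchine and Cauchy--Schwarz inequalities give
\[
\E\Big\|\sum_j\epsilon_ju_j\Big\|_1\ge c\int_K\Big(\sum_ju_j^2\Big)^{1/2}\ge\frac{c}{\sqrt J}\sum_j\int_K|u_j|\ge c\sqrt J.
\]
With (\ref{signs}), this proves the second term.

By (\ref{sum}) there is $x_0\in K$ with $\sum_j|u_j(x_0)|\ge cJ$. Take $\epsilon_j$ to be the sign of $u_j(x_0)$. Then (\ref{bern}) gives $\|\sum_j\epsilon_ju_j\|_q\ge cJn^{-1/q}$, which proves the third term.

The first term is the usual limit of polynomial approximation, and we use functions of $x$ alone. If $q\le p$, take $f=n^{-\alpha}\sin(2\pi nx)$. The polynomial $Af$ does not change sign on at least $n$ of the $2n$ periods, so $\|f-Af\|_1\ge cn^{-\alpha}$.

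If $q>p$, take $f=h^{\alpha-1/p}\varphi(x/h)$ with $h=c_0/n$ and $c_0$ small. Then $\|f\|_{\alpha,p}\le C$ and $\|f\|_q=ch^a$. The distance in $L_q[0,h]$ from $f$ to the constants is $c_1\|f\|_q$, with $c_1>0$ independent of $h$. If $\|Af\|_q>2\|f\|_q$, the error exceeds $\|f\|_q$. Otherwise, by (\ref{bern}), $Af$ is within $C(nh)^{1+1/q}\|f\|_q$ of a constant in $L_q[0,h]$. For small enough $c_0$ the error is then at least $c_1\|f\|_q/2$.
\end{proof}

We turn to the upper bound, which needs two estimates for a single net. Estimates of this kind are known: see Goda et al.\ (2017) for (i), and, for (ii) with $q=2$, Dick (2011) up to logarithms and Ullrich (2017) for a different rule. We need both for one equal weight rule and for all moments, so a proof is given in Appendices A1 and A2.

\begin{thm}\label{net}
Let $Q$ be the mean over one scrambled and interlaced net of Section \ref{algo}, and let $u\in H$. Then
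\begin{enumerate}
\item[(i)] $|Qu-\int u|\le Cm^{-\alpha}(\log m)^{(d-1)/2}\|u\|_H$ for all $u$, with probability one;
\item[(ii)] $\big(\E|Qu-\int u|^q\big)^{1/q}\le Cm^{-\alpha-1/2}\|u\|_H$ for $2\le q<\infty$.
\end{enumerate}
\end{thm}

To pass from one function to all functions we use Theorem 3 of Gu\'edon and Rudelson (2007), for the Euclidean ball. If $2\le q<\infty$, $n\ge2$ and $\xi_1,\dots,\xi_n$ are independent, identically distributed vectors of norm at most $R$, then
\begin{equation}\label{GR}
\E\sup_{\|u\|\le1}\frac1n\sum_{l=1}^n|\langle\xi_l,u\rangle|^q\le C_q\Big(\sup_{\|u\|\le1}\E|\langle\xi_1,u\rangle|^q+R^q\,\frac{\log n}{n}\Big).
\end{equation}
The constant does not depend on the dimension. By monotone convergence over finite dimensional subspaces, (\ref{GR}) also holds in $H$.

\begin{thm}\label{upper}
Let $q\ge2$ and $n\ge2$. Put $\Lambda=1$ if $q<\infty$ and $\Lambda=\log n$ if $q=\infty$. The design of Section \ref{algo} satisfies
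\[
\E\,e(\mathcal D)\le C\Lambda\Big(n^{-a}+m^{-\alpha-1/2}+m^{-\alpha}(\log m)^{(d-1)/2}\Big(\frac{\log n}{n}\Big)^{1/q}\Big).
\]
\end{thm}

\begin{proof}
Let $\|f\|_{\alpha,p}\le1$. For $v\in\mathbb R^n$ write $|v|_q=(n^{-1}\sum_l|v_l|^q)^{1/q}$, with the maximum for $q=\infty$. Let $I_nv$ be the polynomial interpolating $v$ at the nodes. The substitution $x=\cos\vartheta$ turns it into a trigonometric polynomial of degree less than $n$, sampled at $2n$ equally spaced angles. The Marcinkiewicz inequality, or the Lebesgue constant when $q=\infty$ (Zygmund 1959, Chapter X), gives
\begin{equation}\label{marc}
\|I_nv\|_q\le C\Lambda|v|_q.
\end{equation}
Define $T:H\to(\mathbb R^n,|\cdot|_q)$ by $(Tu)_l=Q_lu-\int u$. Then
\[
Af-\bar f=(I_n\bar f-\bar f)+I_nv,\qquad v_l=\big(Tf(x_l,\cdot)\big)_l.
\]

Consider the first term, and put $G(\vartheta)=\bar f(\cos\vartheta)$. The derivatives of $G$ up to order $\alpha$ have $L_p$ norm at most $C$. Indeed, $\bar f^{(\alpha)}$ occurs only with the factor $\sin^\alpha\vartheta$, and the lower derivatives of $\bar f$ are bounded. By the Jackson and Nikolskii inequalities, $G=\sum_{j\ge0}G_j$ uniformly, where $G_j$ is an even trigonometric polynomial of degree at most $2^j$ with $\|G_j\|_q\le C2^{-aj}$.

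The terms with $2^j<n$ are reproduced by interpolation. For the others, the standard sampling inequality bounds the norm $|\cdot|_q$ of the values at the nodes by $C(2^j/n)^{1/q}\|G_j\|_q$. Since $p,q\ge2$ we have $a>1/q$, and so
\[
\|I_n\bar f-\bar f\|_q\le C\Lambda\sum_{2^j\ge n}(2^j/n)^{1/q}2^{-aj}\le C\Lambda n^{-a}.
\]

For the second term, apply $|g(x_l)|\le\int_{-1}^1(|g|+|g'|)$ to $g(x)=(Tf(x,\cdot))_l$. Minkowski's inequality gives
\[
|v|_q\le\int_{-1}^1\big(|Tf(x,\cdot)|_q+|T\partial_xf(x,\cdot)|_q\big)\,dx\le C\|T\|.
\]
Thus, whatever rules $Q_l$ are used at the nodes,
\begin{equation}\label{reduce}
e(\mathcal D)\le C\Lambda\big(n^{-a}+\|T\|\big).
\end{equation}
For $q=\infty$, bound $\|T\|$ by Theorem \ref{net}(i). For $q<\infty$, apply (\ref{GR}) to the representers in $H$ of the functionals $Q_l-\int$. Parts (ii) and (i) of Theorem \ref{net} bound the two terms on its right side.
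\end{proof}

The three terms in Theorems \ref{lower} and \ref{upper} agree up to logarithms. It remains to choose $n$.

\begin{thm}\label{main}
Define $b$ and $\gamma$ by
\[
b=\max\Big\{\frac{2}{2\alpha+1},\ \frac1\alpha\Big(1-\frac1{aq}\Big)\Big\},\qquad\frac1\gamma=\frac1a+b.
\]
For all $N\ge2$,
\[
cN^{-\gamma}\le e_N\le
\begin{cases}
CN^{-\gamma}&\text{if }aq<2\alpha+1,\\
CN^{-\gamma}(\log N)^{s/2}&\text{otherwise.}
\end{cases}
\]
In particular, for $1\le q\le2\le p\le\infty$ and every $s\ge2$,
\[
e_N\asymp N^{-\alpha(2\alpha+1)/(4\alpha+1)}.
\]
The upper bounds are attained by the algorithm of Section \ref{algo} with $n\asymp N^{\gamma/a}$.
\end{thm}

\begin{proof}
Suppose that a design has error $\varepsilon$. Theorem \ref{lower} gives
\[
n\ge c\varepsilon^{-1/a},\qquad N\ge cn\,\varepsilon^{-2/(2\alpha+1)},\qquad N\ge cn^{1-1/(\alpha q)}\varepsilon^{-1/\alpha}.
\]
As $\alpha q\ge1$, we may insert the first inequality in the other two. This gives $N\ge c\varepsilon^{-1/\gamma}$.

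For the upper bound we may take $N$ large. We may also take $q\ge2$, since $a$ and $\gamma$ are constant for $1\le q\le2$. Put $\varepsilon=N^{-\gamma}$ and $n=\lceil\varepsilon^{-1/a}\rceil$. Let $m$ be the largest power of two with $nm\le N$, so that $m\asymp\varepsilon^{-b}$. Apart from logarithms, the terms in Theorem \ref{upper} have orders
\[
\varepsilon,\qquad\varepsilon^{(\alpha+1/2)b},\qquad\varepsilon^{\alpha b+1/(aq)}.
\]
Each exponent is at least one, and the logarithms contribute at most $C(\log N)^{s/2}$. If $aq<2\alpha+1$, then $\Lambda=1$ and the last exponent exceeds one, which absorbs the logarithms in that term.
\end{proof}

By Markov's inequality, a single draw of the points achieves the upper bound for all $f$ at once, with constant $C/\delta$, with probability at least $1-\delta$.

\section{Examples}

\subsection{The effect of the norm}

For densities with bounded mixed derivatives, that is $p=\infty$, Theorem \ref{main} gives
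\[
\gamma=\frac{\alpha(2\alpha+1)}{4\alpha+1}\quad\text{for }q\le2+\frac1\alpha,
\qquad
\gamma=\frac{\alpha^2q}{2\alpha q-1}\quad\text{for }2+\frac1\alpha\le q<\infty.
\]
For $\alpha=1,2,3$ the first formula gives $3/5$, $10/9$ and $21/13$. Both formulas exceed $\alpha/2$. By Theorem \ref{lattice}, every lattice and every product set therefore loses a power of $N$ when $q<\infty$.

For $q=\infty$ the exponent is $\alpha/2$. In this case the proof of Theorem \ref{upper} does not use independence, so using the same net at every node is already optimal up to logarithms.

\subsection{An explicit optimal point set in two dimensions}

Let $s=2$, $\alpha=1$ and $p=q=2$. Here it is enough to take a grid and vary the number of points from column to column. Varying the size of a rule is an idea of Bakhvalov from randomised integration, see Kritzer et al.\ (2019).

For an integer $m\ge2$, let $M$ be the set of integers $k\in[m,2m)$ with $\sum_{g\mid k}1/g\le8$. These divisor sums total at most $2m\sum_g g^{-2}<4m$ over $k<2m$, so $|M|\ge m/2$. Take $n=\lceil m^{3/2}\rceil$ Chebyshev nodes and assign the elements of $M$ to them cyclically. At a node with label $k$, use the $k$-point midpoint rule.

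The error of that rule on $u$ is $\int_0^1\psi_ku'$, where
\[
\psi_k(y)=\sum_{j\ge1}\frac{(-1)^{j+1}\sin(2\pi jky)}{\pi jk}.
\]
Comparing common frequencies gives $|\langle\psi_k,\psi_{k'}\rangle|\le\gcd(k,k')^2/(12k^2k'^2)$. For $k\in M$,
\[
\sum_{k'\in M}\gcd(k,k')^2\le\sum_{g\mid k}g^2\,\frac{2m}{g}\le32m^2.
\]
So the Gram matrix of the $\psi_k$, $k\in M$, has absolute row sums, and hence norm, at most $3m^{-2}$. Each label is used at most $3n/m$ times, which gives $\|T\|^2\le9m^{-3}$. By (\ref{reduce}) the error is $O(m^{-3/2})$. There are $N\asymp m^{5/2}$ points, so this is the optimal order $N^{-3/5}$.

\section{Discussion}

We have found the best possible exponent for the least squares marginal in every $L_q$ norm, and its exact order when $aq<2\alpha+1$. For $q\le2$ the degree should be of order $N^{(2\alpha+1)/(4\alpha+1)}$, and the integration rule should change from node to node.

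For $q\le2$, drawing new points for each posterior cannot improve the order. The sine function and the functions $\sum_j\epsilon_jg_j$ in the proof of Theorem \ref{lower} depend only on $n$ and $N$. For any fixed degree, the first two terms therefore also bound the largest expected error of a random design.

The lower bound also measures the price of discarding the other coordinates in the fit. In $L_2$ the exponent $\gamma$ is always below $\alpha/2+1/8$, while sparse grids approach $\alpha$. No choice of points or weights closes this gap.

Some questions remain. The power of the logarithm is not determined when $aq\ge2\alpha+1$. Our constants depend on $s$, so the results are asymptotic for each fixed dimension. Finally, our point set is adapted to one coordinate. All $s$ marginals are obtained at the same order by using $s$ such sets. We do not know whether a single set, with the same weights for every marginal, can attain it.

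\appendix

\section*{A1. Walsh coefficients}

Let $S=(S_1,\dots,S_d)$ be a tuple of finite sets of positive integers. The Walsh function $\wal_S(y)$ is $-1$ raised to the sum, over $i$, of the binary digits of $y_i$ in the positions $S_i$. These functions form an orthonormal basis, and we write $\hat u(S)$ for the coefficients. Define
\[
\kappa(S)=\sum_{i=1}^d\#\{h\ge1:\ h+k\beta\in S_i\text{ for some }k\ge0\}.
\]
Before interlacing, $\wal_S$ depends on an initial string of digits in each of the $D$ coordinates, and $\kappa(S)$ is the total length of the shortest such strings. Put $L=\mu-t$. The net property shows that
\begin{equation}\label{exact}
Q\wal_S=\textstyle\int\wal_S\quad\text{if }\kappa(S)\le L.
\end{equation}
With probability one no coordinate of a point is a dyadic rational, so its digits are unambiguous.

The function $\kappa$ is monotone and subadditive under unions. For $j\in\mathbb N_0^d$ let $|j|=\sum_ij_i$, and let $j+S$ be the tuple of shifted sets. If $S'_i\subset\{1,\dots,j_i\}$ for all $i$, then
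\begin{equation}\label{shift}
\kappa\big(S'\cup(j+S)\big)\le|j|+\kappa(S).
\end{equation}

Put $\tau=\alpha+1/2$ and $\|v\|_*=\sum_S2^{\tau\kappa(S)}|\hat v(S)|$. This norm is submultiplicative. It is finite for $y_i=\frac12-\sum_{h\ge1}2^{-h-1}\wal_{\{h\}}(y_i)$, because $\kappa(\{h\})=\lceil h/\beta\rceil$ and $\tau<\beta$. Hence it is finite for all polynomials. By equivalence of norms in finite dimensions,
\begin{equation}\label{poly}
\|v\|_*\le C\|v\|_2\quad\text{if $v$ has degree at most $\alpha$ in each variable.}
\end{equation}

Let $V_j$ be the space of functions which are such polynomials on each dyadic box $I$ with sides $2^{-j_1},\dots,2^{-j_d}$. For $v\in V_j$, let $v_I$ be its piece on $I$, rescaled to the unit cube. Then
\begin{equation}\label{expand}
v=\sum_SU_S\wal_{j+S},\qquad U_S=\sum_I\hat v_I(S)\mathbf 1_I.
\end{equation}
Different terms have disjoint Walsh spectra. By (\ref{shift}), the spectrum of term $S$ has $\kappa\le|j|+\kappa(S)$. Let $P_\ell$ be the orthogonal projection onto the Walsh functions with $\kappa=\ell$. From (\ref{poly}) and (\ref{expand}),
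\begin{equation}\label{piece}
\sum_\ell4^{\tau\ell}\|P_\ell v\|_2^2\le4^{\tau|j|}\sum_I2^{-|j|}\|v_I\|_*^2\le C4^{\tau|j|}\|v\|_2^2.
\end{equation}

For $d=1$, let $\Delta_j$ be the difference of the orthogonal projections onto $V_j$ and $V_{j-1}$, with $V_{-1}=\{0\}$. For general $d$ take tensor products. Then $\Delta_ju\in V_j$, and for continuous $u$ the sums of $\Delta_ju$ over $j\in\{0,\dots,k\}^d$ converge uniformly to $u$. We claim that
\begin{equation}\label{two}
\sum_j4^{\alpha|j|}\|\Delta_ju\|_2^2\le C\|u\|_H^2,
\qquad
\sum_\ell4^{\alpha\ell}\|P_\ell u\|_2^2\le C\|u\|_H^2.
\end{equation}
All the norms here are Hilbert tensor product norms, so it suffices to take $d=1$. The first inequality is the standard Jackson estimate for piecewise polynomials of order $\alpha+1$ on $W_2^\alpha=B^\alpha_{2,2}$ (DeVore and Lorentz 1993). For the second, (\ref{piece}) and $\|P_\ell\|\le1$ give
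\[
2^{\alpha\ell}\|P_\ell u\|_2\le C\sum_j\min\big\{2^{\alpha(\ell-j)},2^{(j-\ell)/2}\big\}\,2^{\alpha j}\|\Delta_ju\|_2.
\]
The kernel is summable in $\ell-j$, so Young's inequality proves the claim.

\section*{A2. Proof of Theorem \ref{net}}

\emph{Part (i).} Let $v\in V_j$, and suppose first that $|j|\le L$. By (\ref{exact}), the terms of (\ref{expand}) with $\kappa(S)\le L-|j|$ are integrated exactly. So is every step function $|U_S|$. Using (\ref{poly}),
\[
\Big|Qv-\int v\Big|\le2\sum_{\kappa(S)>L-|j|}\int|U_S|\le C2^{-\tau(L-|j|)}\|v\|_2.
\]
Now suppose that $|j|>L$. Each box $I$ lies in a dyadic box of volume $2^{-L}$, which contains $2^t$ points by (\ref{exact}). Hence
\[
Q(v^2)\le2^{-L}\sum_I\|v_I\|_\infty^2\le C2^{|j|-L}\|v\|_2^2,
\]
and so $|Qv-\int v|\le C2^{(|j|-L)/2}\|v\|_2$.

Apply these bounds to $v=\Delta_ju$. By the Cauchy--Schwarz inequality and (\ref{two}), $|Qu-\int u|^2$ is at most $C\|u\|_H^2$ times
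\[
\sum_{\ell\le L}(\ell+1)^{d-1}4^{-\alpha\ell-\tau(L-\ell)}+\sum_{\ell>L}(\ell+1)^{d-1}4^{-\alpha\ell}2^{\ell-L}\le C(L+1)^{d-1}4^{-\alpha L}.
\]
Since $2^L=2^{-t}m$, this proves (i).

\medskip
\noindent\emph{Part (ii).} We work in the $D$ coordinates before interlacing, which preserves measure. For a binary word $I$, let $\chi_I$ vanish unless the digits begin with $I$, and otherwise equal $\pm1$ according to the next digit. Its level is the length of $I$ plus one. Include also the constant function $1$, with level zero.

The products $\chi_B$ of these functions over the $D$ coordinates form the Haar basis. The level $|B|$ is the sum of the levels of the factors, and the $\chi_B$ with $|B|=\ell$ span the range of $P_\ell$. The support of $\chi_B$ is a dyadic box with volume between $2^{-|B|}$ and $2^{D-|B|}$. Writing $u=\sum_Bc_B\chi_B$, we therefore have
\[
\sum_{|B|=\ell}c_B^2\le2^\ell\|P_\ell u\|_2^2,\qquad|Q\chi_B|\le\frac{2^{t+D}}{m}\quad\text{for }|B|>L.
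\]

Assume first that the expansion is finite. By (\ref{exact}), $Qu-\int u=\sum_{|B|>L}c_BQ\chi_B$. Fix a coordinate, and suppose that the factor of $\chi_B$ there is $\chi_I$. Then $Q\chi_B$ equals $\sigma_I$ times a quantity which depends only on the signs of shorter words in this coordinate and on the signs in other coordinates. So grouping the terms by $I$, in order of increasing length, gives a martingale difference sequence, with the constant factor supplying the initial term.

For such a sequence and $q\ge2$, Burkholder's square function inequality and Minkowski's inequality give $\|\sum_iX_i\|_q^2\le C_q\sum_i\|X_i\|_q^2$. Apply this in the first coordinate, then within each group in the second, and so on. With (\ref{two}) we obtain
\begin{align*}
\Big(\E\Big|Qu-\int u\Big|^q\Big)^{2/q}
&\le C\sum_{|B|>L}c_B^2\big(\E|Q\chi_B|^q\big)^{2/q}
\le\frac{C}{m^2}\sum_{\ell>L}2^\ell\|P_\ell u\|_2^2\\
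&\le Cm^{-2\alpha-1}\sum_\ell4^{\alpha\ell}\|P_\ell u\|_2^2.
\end{align*}
For $u\in H$, apply this to the conditional expectation of $u$ given the first $k$ digits of every coordinate. This is a partial Haar sum, so the last series is at most $C\|u\|_H^2$. It converges uniformly to $u$ as $k\to\infty$, because $u$ is continuous. This proves (ii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brown, P.T., Joshi, C., Joe, S. and Rue, H. (2019). A novel method of marginalisation using low discrepancy sequences for integrated nested Laplace approximations. arXiv:1911.09880.

Byrenheid, G., K\"ammerer, L., Ullrich, T. and Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. \emph{Numer. Math.} 136.

DeVore, R.A. and Lorentz, G.G. (1993). \emph{Constructive Approximation}. Springer.

Dick, J. (2011). Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. \emph{Ann. Statist.} 39.

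Dick, J. and Pillichshammer, F. (2010). \emph{Digital Nets and Sequences}. Cambridge.

D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.

Gilbert, A.D., Kuo, F.Y. and Sloan, I.H. (2023). Analysis of preintegration followed by quasi-Monte Carlo integration for distribution functions and densities. \emph{SIAM J. Numer. Anal.} 61.

Goda, T., Suzuki, K. and Yoshiki, T. (2017). Optimal order quasi-Monte Carlo integration in weighted Sobolev spaces of arbitrary smoothness. \emph{IMA J. Numer. Anal.} 37.

Gu\'edon, O. and Rudelson, M. (2007). $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.} 208. Theorem numbering as in arXiv:math/0507023.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15.

Joshi, C., Brown, P.T. and Joe, S. (2016). Improving grid based Bayesian methods. arXiv:1609.09174.

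Joshi, C., Brown, P.T. and Joe, S. (2019). On approximating the shape of one dimensional functions. arXiv:1911.03045.

Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21.

Kritzer, P., Kuo, F.Y., Nuyens, D. and Ullrich, M. (2019). Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension. \emph{J. Approx. Theory} 240.

Loomis, L.H. (1946). A note on the Hilbert transform. \emph{Bull. Amer. Math. Soc.} 52.

Owen, A.B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}. Springer.

Rue, H., Martino, S. and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{J. R. Stat. Soc. B} 71.

Ullrich, M. (2017). A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM J. Numer. Anal.} 55.

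Zygmund, A. (1959). \emph{Trigonometric Series}. Cambridge.

\endgroup

\end{document}
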